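# Sharp Universal Rates for Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Moran and Velegkas (2024) proved that every concept class has one of four optimal universal rates in active learning. In their exponential case the exponent may depend on the data distribution, and their learners may use arbitrarily large unlabeled pools. We determine the exact exponent, for every pool size. To each class we attach a *grid dimension* $d\in\{0,1,\dots,\infty\}$, defined by a new infinite tree. In the exponential case with $d$ finite, the optimal error with $n$ labels and $u(n)$ unlabeled examples is
$$\max\{2^{-n/d},\,1/u(n)\},$$
up to a factor that grows as slowly as one likes. This factor cannot be removed. If $d=\infty$, no distribution-free exponent exists. For the classes that admit arbitrarily fast rates, the optimal error is exponentially small in $u(n)$. Finally, a single learner attains the sharp exponents of countably many classes at once.

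## 1 Introduction

An active learner receives a pool of unlabeled examples and pays only for the labels it asks to see. The hope is that, as in binary search, each query shrinks the error by a constant factor. When this happens, the cost of learning is governed by that factor: a learner with error $2^{-n/100}$ needs a hundred times as many labels as one with error $2^{-n}$.

Hanneke et al. (2024) characterized the classes for which exponential decay is possible in the universal framework of Bousquet et al. (2021). Their guarantee reads
$$(\forall \text{ realizable } P)\ (\exists C,c>0)\ (\forall n)\qquad \mathbb E[\mathrm{er}(\hat h_n)]\le Ce^{-cn}.$$
Since $c$ is chosen after $P$, this does not say how much a query is worth, or even whether its worth is bounded away from zero across distributions. We study the guarantee
$$(\forall \text{ realizable } P)\ (\exists n_0)\ (\forall n\ge n_0)\qquad \mathbb E[\mathrm{er}(\hat h_n)]\le R(n),$$
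in which only the starting point depends on $P$. The exponential case then splits into a discrete hierarchy $2^{-n},2^{-n/2},2^{-n/3},\dots$ and one limiting case. No other exponent occurs.

### 1.1 Related Work

**Universal Rates.** Bousquet et al. (2021) classified passive universal rates and introduced the method of infinite games. Bousquet et al. (2023) showed that the VCL dimension determines the coefficient of the passive $1/n$ rate up to absolute constants. We ask the corresponding question about the exponent in active learning. The closest work is Hanneke et al. (2024), whose main theorem we strengthen. From it we take the star game and the idea that a majority of classes with small star number has small star number. Majority classes, and the idea of trying every labeling of short unlabeled batches, come from Hanneke et al. (2022).

**Active Learning.** Balcan et al. (2010) initiated the study of distribution-dependent exponential rates. Hanneke and Yang (2015) showed that the star number characterizes exponential rates in the minimax setting. Zhou, Rong and Lin (2026) proved that on a finite pool with bounded star number, label queries match prefix coding up to an additive constant. Lemma 2.1 below is a version-space form of their theorem. We include a proof and claim no novelty for it. Lower bounds by counting answer sequences go back to Kulkarni et al. (1993).

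**Combinatorial Structure.** We use a decomposition theorem of Atminas (2017), which Blondal et al. (2026) applied to sign-rank. We combine it with the block argument of Marcus and Tardos (2004), as extended to higher dimensions by Klazar and Marcus (2007). Our grids are finite analogues of the IRD patterns of model theory (see Guingona and Hill, 2015).

### 1.2 Formal Setting

**Learning Model.** The model is that of Hanneke et al. (2024). The domain $\mathcal X$ is Polish, and $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h:\Theta\times\mathcal X\to\{0,1\}$. For a distribution $P$ on $\mathcal X\times\{0,1\}$, put $\mathrm{er}(f)=P\{(x,y):f(x)\ne y\}$. We call $P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$.

A *pool size* is a function $u:\mathbb N\to\mathbb N$ with $u(n)\ge n$. A learner with pool size $u$ sees the unlabeled parts of $u(n)$ i.i.d. examples, adaptively requests at most $n$ of their labels, and outputs a classifier $\hat h_n$. Learners are universally measurable. Logarithms are in base 2.

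**Learning Rates.** A *rate* is a positive sequence tending to zero.

**Definition 1.1.** Fix $\mathbb H$ and $u$. A rate $R$ is *attainable* if some learner with pool size $u$ has $\mathbb E[\mathrm{er}(\hat h_n)]\le R(n)$ for every realizable $P$ and all $n\ge n_0(P)$. A rate $\rho$ is *critical* if every rate with $R/\rho\to\infty$ is attainable and no rate with $R/\rho\to0$ is attainable.

**Combinatorial Measures.** We use two configurations, each with a list of labelings called its *patterns*.

- A *$k$-star* is a tuple $(x_1,\dots,x_k)$ together with $z\in\{0,1\}^k$. Its $k$ patterns are the labelings that differ from $z$ in exactly one position.
- A *$(d,k)$-grid* is an array $(x_{j,a})_{j\in[d],a\in[k]}$. Its $(k+1)^d$ patterns are the labelings $x_{j,a}\mapsto\mathbf 1[a\le v_j]$, for $v\in\{0,\dots,k\}^d$.

Thus a grid consists of $d$ independent threshold problems. A class *contains* a configuration if its points are distinct and the class realizes all its patterns. A class that realizes $r$ patterns of a star on distinct points contains an $r$-star. A class that contains a $(d,k)$-grid contains grids of all smaller sizes. It also shatters $d$ points, so it contains a $d$-star.

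**Definition 1.2 (Grid Tree).** An *infinite $d$-grid tree* for $\mathbb H$ is a rooted tree in which each node of level $k=1,2,\dots$ carries a $(d,k)$-grid and has one outgoing edge per pattern. The patterns along each finite path from the root must be realized by a single $h\in\mathbb H$. The *grid dimension* $d(\mathbb H)$ is the supremum of the $d\ge1$ for which such a tree exists, and is $0$ if there is none.

Deleting an axis turns a $d$-grid tree into a $(d-1)$-grid tree. The previously studied trees follow the same template. A level-$k$ node carries one point with both labels in a *Littlestone tree*, a $k$-star in a *star tree*, and $k$ points with all $2^k$ labelings in a *VCL tree*. For infinite trees,
$$\text{VCL}\Rightarrow\text{star}\Rightarrow\text{Littlestone},\qquad \text{grid}\Rightarrow\text{Littlestone}.\tag{1}$$
For the first implication, keep the labelings with exactly one $1$. For the others, start at level 2 and keep at each node two patterns and a point where they differ.

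We use the following known results.

**Theorem 1.3** (parts (a), (b): Bousquet et al., 2021; part (c): Hanneke et al., 2024, Theorems 2.2, C.9 and D.11).

*(a) If $\mathbb H$ has no infinite VCL tree, some passive learner has expected error at most $C/m$ from $m$ examples, for every realizable $P$. If $\mathbb H$ has no infinite Littlestone tree, the same holds with $Ce^{-cm}$. Here $C,c>0$ depend on $P$.*

*(b) Consider an infinite game in which an adversary moves in Polish spaces and a learner replies in countable sets. Suppose the set of plays won by the learner is coanalytic, and each such win is decided after finitely many rounds. If the adversary has no winning strategy, the learner has a universally measurable one.*

*(c) Fix any active learner. If $\mathbb H$ has an infinite Littlestone tree, some realizable $P$ forces expected error at least $Ce^{-cn}$ infinitely often, for some $C,c>0$. If $\mathbb H$ has an infinite star tree and $R(n)=o(1/n)$, the same holds with $CR(n)$. If $\mathbb H$ has an infinite VCL tree, it requires arbitrarily slow rates.*

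### 1.3 Main Results

**Theorem 1.4.** *Let $|\mathbb H|\ge3$, let $d=d(\mathbb H)$, and let $u$ be any pool size. Exactly one of the following holds.*

1. *$\mathbb H$ has no infinite Littlestone tree. Some learner has expected error at most $Ce^{-cu(n)}$, with $C,c>0$ depending on $P$. Every learner has expected error at least $2^{-u(n)-2}$ infinitely often, for some realizable $P$.*
2. *$\mathbb H$ has an infinite Littlestone tree, no infinite star tree, and $d<\infty$. Then $d\ge1$, and $\max\{2^{-n/d},1/u(n)\}$ is a critical rate.*
3. *$\mathbb H$ has no infinite star tree and $d=\infty$. A rate $R$ is attainable if $\log(1/R(n))=o(n)$ and $u(n)R(n)\to\infty$. It is not attainable if $\log(1/R(n))\ne o(n)$ or $u(n)R(n)\to0$.*
4. *$\mathbb H$ has an infinite star tree and no infinite VCL tree. Then $1/n$ is a critical rate.*
5. *$\mathbb H$ has an infinite VCL tree. Then it requires arbitrarily slow rates.*

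The new content is in cases 1–3. Cases 4 and 5 are known and complete the list. The upper bounds in cases 2 and 3 follow from a stronger statement, in which the learner is not told the class. We read $2^{-n/0}$ as $0$.

**Theorem 1.5.** *Let $\mathbb H_1,\mathbb H_2,\dots$ be classes on $\mathcal X$ without infinite star trees, let $u$ be a pool size, and let $g(n)\to\infty$. There is one learner with pool size $u$ such that, for every $j$ and every $P$ realizable by $\mathbb H_j$,*
$$\mathbb E[\mathrm{er}(\hat h_n)]\le g(n)\max\{2^{-n/D},\,1/u(n)\}\qquad\text{for all large }n.$$
*Here $D=d(\mathbb H_j)$ if this is finite. Otherwise $D$ is a finite number depending on $P$.*

### 1.4 Examples

The following claims are proved in Appendix A.

**Every exponent occurs.** The class $\mathbb S_q$ of functions on $\mathbb R$ with at most $q\ge1$ sign changes is in case 2 with $d=q$. By Theorem 1.5, one learner attains $g(n)2^{-n/q}$ for every $q$ without knowing $q$. A disjoint union of the classes $\mathbb S_q$ is in case 3.

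**The slowly growing factor is necessary.** Thresholds on $\mathbb Q$ have $d=1$, and one learner has expected error $o(2^{-n})$ for every realizable $P$. Another class in case 2 has $d=1$, yet no learner has expected error $O(2^{-n})$ for every realizable $P$. So neither half of Definition 1.1 can be tightened to a constant factor.

**The exponent is not the VCL dimension.** For every $p$, some class in case 2 has $d=1$ and an infinite tree with a shattered $p$-tuple at every node.

### 1.5 Comparison to the Known Characterizations

In case 1, Hanneke et al. (2024) obtain a rate $R$ from a pool of more than $1/R(n)$ points. By Theorem 1.4, any pool size with $u(n)/\log(1/R(n))\to\infty$ suffices.

Cases 2 and 3 together form their exponential case. Theorem 1.4 decides when the exponent can be made independent of $P$, and gives its exact value. It also shows that a pool of about $2^{n/d}$ points is necessary and sufficient to reach that exponent.

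Our lower bound $2^{-n/d}$ holds for arbitrary yes/no questions and a known marginal (Theorem 2.7). For classes in case 2, label queries therefore give the same critical rate as the general queries of Hanneke et al. (2022).

### 1.6 Technical Challenges

Every wasted query costs a constant factor in the error, so the learner may waste only an arbitrarily slowly growing number of queries. The algorithm of Hanneke et al. (2024) spends half its labels on the star game. It then uses $O(s\log m)$ queries to label $m$ points, where $s$ depends on $P$.

We play the star game and a new grid game with no labels at all. This produces a list of $O(m^d)$ candidate labelings that has no large star. One weighted search over many such lists then finds the true labeling in $d\log m$ queries plus a slowly growing overhead. The same search handles different values of $d$, whereas dividing the budget among them would change the exponent.

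## 2 Sharp Exponential Rates

### 2.1 Finite Classes without Large Stars

We need two lemmas about finite classes, both proved in Appendix B. The *version space* of a query strategy is the set of class members consistent with the answers so far. Put $\kappa(s)=4\,(2s)!$.

**Lemma 2.1** (cf. Zhou et al., 2026). *Let $F\subseteq\{0,1\}^m$ be nonempty and contain no $s$-star. Let $w$ be a positive weight function on $F$, and let $Y\subseteq[m]$. Some strategy queries only coordinates in $Y$ and, on every target in $F$, ends with a version space $V$ whose members agree on $Y$, after at most $\log(w(F)/w(V))+\kappa(s)$ queries.*

**Lemma 2.2.** *For $s,k\ge1$ and $d\ge0$ there is a constant $C(s,d,k)$ such that, for all $m\ge1$, every $F\subseteq\{0,1\}^m$ with no $s$-star and no $(d+1,k)$-grid has $|F|\le C(s,d,k)\,m^d$.*

### 2.2 The Star and Grid Games

Suppose $\mathbb H$ has no infinite star tree, and write $d=d(\mathbb H)$. In round $k$ of the *star game*, the adversary presents a $k$-star and the learner selects one of its patterns. The learner wins if, after some round, no $h\in\mathbb H$ realizes all the selected patterns. If $d<\infty$, we also use the *grid game*, defined in the same way with a $(d+1,k)$-grid in round $k$.

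A winning strategy for the adversary would unroll into an infinite tree that $\mathbb H$ does not have. The plays won by the adversary form a countable intersection of projections of Borel sets along $\Theta$, which is analytic. By Theorem 1.3(b), the learner has a universally measurable winning strategy in each game. Fix these strategies.

Given a history of $k-1$ rounds, call a labeled tuple *forbidden* if the strategy selects it against some round-$k$ move on those points. There are finitely many moves on given points, so this condition is universally measurable.

We *run* a game on any labeled sequence as follows. In round $k$, read the next block of $k$ examples, or $(d+1)k$ in the grid game. If the block is forbidden, let the adversary make the first move witnessing this, and pass to round $k+1$. Otherwise discard the block. Stop when no full block remains. A run on $t$ examples ends in a round $k\le t+1$. The *forbidden set of the run* consists of the tuples forbidden in that round.

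**Lemma 2.3.** *Let $P$ be realizable, and run either game on $t$ i.i.d. examples. The probability that the forbidden set of the run is null for the corresponding power of $P$ tends to $1$ as $t\to\infty$.*

*Proof.* Run the game on an infinite i.i.d. sequence. Any $h$ errs on the first $t$ examples with probability at most $t\,\mathrm{er}(h)$, so almost surely $\mathbb H$ realizes every prefix. The selected patterns are blocks of the sequence. If infinitely many rounds were played, the winning strategy would therefore lose. Hence almost surely some round never ends.

Conditionally on the past at the start of a round, the subsequent blocks are i.i.d. So a round whose forbidden set is not null almost surely ends. Thus the last round almost surely has a null forbidden set, and it is reached after finitely many examples. ∎

### 2.3 Playing the Games without Labels

**Definition 2.4.** A *scheme of degree $D$* maps, for each $m$, a sequence of $m$ unlabeled *training points* and $m$ unlabeled *test points* to a list $G\subseteq\{0,1\}^m$, in a universally measurable way. For some integer $K$ independent of $m$ and the points, we require that

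- $G$ contains no $K$-star, and
- for $1\le\ell\le m$, the projection of $G$ to the first $\ell$ coordinates has at most $K\ell^D$ elements.

The scheme *captures* $P$ if there are $C,c>0$ such that, for i.i.d. data from $P$ and all $m$, the true labeling of the test points lies in $G$ with probability at least $1-Ce^{-cm}$.

**Lemma 2.5.** *If $\mathbb H$ has no infinite star tree, there are countably many schemes of finite degree such that every realizable $P$ is captured by one of them. If $d=d(\mathbb H)<\infty$, they all have degree $d$.*

*Proof.* We define one scheme for each $t\ge1$. Let $D=d$ if $d<\infty$, and $D=t$ otherwise. Split the training points into $N=\lfloor m/t\rfloor$ batches of length $t$. For each batch $b$ and each $\sigma\in\{0,1\}^t$, run the games on batch $b$ labeled by $\sigma$. Let $F_{b,\sigma}$ be the set of $y\in\{0,1\}^m$ such that no tuple of test points with distinct indices, labeled by $y$, lies in a forbidden set of these runs. Output
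$$G=\Big\{y:\ y\in\textstyle\bigcup_\sigma F_{b,\sigma}\text{ for at least }N/2\text{ batches }b\Big\},$$
with $G=\emptyset$ if $N=0$.

In the last round of a run, every possible move has a forbidden pattern. Hence $F_{b,\sigma}$ contains no $(t+1)$-star. It also contains no $(D+1,t+1)$-grid. For $d<\infty$ this comes from the grid game, and for $d=\infty$ such a grid would give a $(t+1)$-star. Projections inherit both properties. By Lemma 2.2, the projection of $F_{b,\sigma}$ to $\ell$ coordinates has at most $C\ell^D$ elements, where $C$ depends only on $t$ and $D$.

Each element of the projection of $G$ lies in at least $N/2$ of the $N2^t$ projected sets. By double counting, the projection of $G$ has at most $2^{t+1}C\ell^D$ elements. Likewise, if $G$ contains a $k$-star, then some $F_{b,\sigma}$ realizes at least $k/2^{t+1}$ of its patterns, so $k\le t2^{t+1}$. We have defined a scheme of degree $D$.

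Now fix a realizable $P$. Call a batch *good* if the runs on its true labels have null forbidden sets. By Lemma 2.3, we can choose $t$ so that a batch is good with probability at least $3/4$. By Hoeffding's inequality, at least $N/2$ batches are good except with probability $e^{-N/8}\le e^{1/8}e^{-m/(8t)}$. The test examples are independent of the batches. So almost surely their true labeling belongs to $\bigcup_\sigma F_{b,\sigma}$ for every good $b$, and the scheme captures $P$. ∎

### 2.4 The Learning Algorithm

Fix a sequence of schemes with degrees $D_i$ and constants $K_i$. For $T\ge1$ put
$$s_T=K_1+\dots+K_T,\qquad B_T=T\kappa(s_T)+\log(Ts_T).$$
Given $n\ge B_T$ and $m\ge1$, define the deterministic lengths
$$m_i=\max\{\ell\in[m]:\ \ell^{D_i}\le2^{\,n-B_T}\},\qquad i\le T.$$

> **Procedure Label$(n,m,T)$.** The input is $m$ training points and $m$ test points.
>
> 1. Compute the lists $G_1,\dots,G_T$ of the first $T$ schemes, and let $G$ be their union.
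> 2. For each nonempty $G_i$, choose a probability vector $w_i$ with support $G_i$ whose projection to the first $m_i$ coordinates is uniform on its support. Let $w=\sum_iw_i$.
> 3. Start with version space $G$. For each distinct value $\ell$ among $m_1,\dots,m_T$, in increasing order, apply Lemma 2.1 to the current version space with weights $w$ and $Y=[\ell]$. Halt early if the version space is empty or an $(n+1)$-st query is needed.
> 4. Return the labeled prefix found in the last completed stage, if any.

The procedure depends on the data only through finite lists and query answers, so it is universally measurable.

**Lemma 2.6.** *Suppose the true labeling $y^*$ of the test points lies in $G_i$ for some $i\le T$. Then Label returns the true labels of the first $\ell$ test points, for some $\ell\in\{m_1,\dots,m_T\}$ with $\ell\ge m_i$.*

*Proof.* The union $G$ contains no $s_T$-star, since otherwise some $G_j$ would realize at least $K_j$ of its patterns. The target $y^*$ stays in the version space, so every completed stage is correct.

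Consider the procedure without its query limit, and let $V$ be the version space after the stage $\ell=m_i$. All queries so far lie in $[m_i]$. Hence $V$ includes every member of $G_i$ that agrees with $y^*$ on $[m_i]$, and $w(V)\ge1/(K_im_i^{D_i})$. Also $w(G)\le T$. The bounds of Lemma 2.1 telescope over at most $T$ stages, so the number of queries so far is at most
$$\log\frac{w(G)}{w(V)}+T\kappa(s_T)\le D_i\log m_i+B_T\le n.$$
The stage is therefore completed within the budget. ∎

To turn a labeled prefix into a classifier we use a standard hold-out bound. Among $T$ fixed classifiers, choose one with the fewest mistakes on $r$ fresh examples. If one of them, $f^*$, has error $p$, then the chosen classifier has expected error at most
$$4p+8T/r.\tag{2}$$
To see this, let $f$ have error $q\ge4p$, and let $M,M^*$ count the mistakes of $f,f^*$. On one example, only $f$ errs with probability at least $3q/4$, and only $f^*$ errs with probability at most $q/4$. Thus
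$$\Pr[M\le M^*]\le\mathbb E\,2^{M^*-M}\le(1-3q/8+q/4)^r\le e^{-qr/8}.$$
Each such $f$ contributes at most $qe^{-qr/8}\le8/r$ to the expected error, which gives (2).

*Proof of Theorem 1.5.* List in one sequence all the schemes that Lemma 2.5 gives for $\mathbb H_1,\mathbb H_2,\dots$. By (1) and Theorem 1.3(a), each $\mathbb H_j$ has a passive learner $A_j$ with linear rate. Given $\ell$ labeled examples, let $A_{T,\ell}$ train $A_1,\dots,A_T$ on the first $\lfloor\ell/2\rfloor$ and choose among their outputs using the rest. If $P$ is realizable by $\mathbb H_j$ and $j\le T$, then (2) bounds its expected error by $C_PT/\ell$.

Let $m=\lfloor u(n)/2\rfloor$. Let $T=T(n)$ be the largest integer with
$$B_T\le n\qquad\text{and}\qquad T^32^{B_T}\le g(n).$$
It exists for large $n$ and tends to infinity. The learner runs Label$(n,m,T)$ and applies $A_{T,\ell}$ to the returned prefix, where $\ell$ is its length. If $T$ is undefined or no prefix is returned, it outputs a constant classifier.

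Let $P$ be realizable by $\mathbb H_j$, and let $i$ index a scheme of $\mathbb H_j$ that captures $P$. For large $n$ we have $i,j\le T$. On the event $y^*\in G_i$, Lemma 2.6 shows that the output is one of at most $T$ classifiers. Each is $A_{T,\ell}$ applied to a correctly labeled prefix of a deterministic length $\ell\ge m_i$. Bounding the error by the sum of their errors, and using $m_i\le m$, gives
$$\mathbb E[\mathrm{er}(\hat h_n)]\le\frac{C_PT^2}{m_i}+Ce^{-cm}\le\frac{C'_PT^2}{m_i}.$$
The definition of $m_i$ gives $1/m_i\le3\cdot2^{B_T}\max\{2^{-n/D_i},1/u(n)\}$. Therefore
$$\mathbb E[\mathrm{er}(\hat h_n)]\le\frac{3C'_P}{T(n)}\,g(n)\max\{2^{-n/D_i},1/u(n)\},$$
and the first factor is eventually below $1$. ∎

### 2.5 No Better Exponent Is Possible

In the next theorem the learner may be randomized, may know the marginal, and may see unlimited unlabeled data. Its $n$ queries may be any measurable yes/no questions about the target labeling.

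**Theorem 2.7.** *Suppose $\mathbb H$ has an infinite $d$-grid tree and $\liminf_n2^{n/d}R(n)=0$. There is a marginal $P_{\mathcal X}$ such that, for every learner, some realizable $P$ with this marginal has $\mathbb E[\mathrm{er}(\hat h_n)]>R(n)$ infinitely often.*

*Proof.* We thin the tree in stages. After stage $i$ we have a finite set $Z_i\subseteq\mathcal X$ and $M_i$ *active* nodes of level $k_i+1$. Start with $Z_0=\emptyset$, $k_0=n_0=0$, and the root active.

At stage $i\ge1$, put $Q_i=|Z_{i-1}|+dM_{i-1}$. Choose $n_i>n_{i-1}$ such that
$$k_i:=\lfloor2^{(n_i+1)/d}\rfloor>k_{i-1},\qquad 2^{n_i/d}R(n_i)<\frac{2^{-i}}{8Q_i}.$$
From each active node, descend to one node of level $k_i$. Add the grids of these nodes to $Z_{i-1}$ to form $Z_i$, and let their children be the new active nodes. Then
$$M_i=M_{i-1}(k_i+1)^d\ge2^{n_i+1},\qquad |Z_i|\le Q_ik_i\le2Q_i2^{n_i/d}.$$

Let $Z=\bigcup_iZ_i$ and $P_{\mathcal X}=\sum_{i\ge1}2^{-i}\,\mathrm{Unif}(Z_i)$. Let $\mathcal C$ be the closure in $\{0,1\}^Z$ of the restrictions of $\mathbb H$. Every $f\in\mathcal C$ agrees with a member of $\mathbb H$ on any given finite subset of $Z$. Since $Z$ is countable, labeling $P_{\mathcal X}$ by $f$ gives a realizable distribution.

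An active node of stage $i$ determines $i$ patterns, at levels $k_1,\dots,k_i$. Call the set of $f\in\mathcal C$ realizing them a *stage-$i$ cell*. These cells are nonempty, disjoint, and determined by the labels on $Z_i$. Each contains the same number of cells of the next stage. For each $r$, take the uniform distribution on one representative from every stage-$r$ cell. By compactness, these distributions have a weak limit point $\nu$. Cells are clopen, so $\nu$ gives each stage-$i$ cell mass $1/M_i$. In particular, every labeling of $Z_i$ has $\nu$-probability at most $1/M_i$.

Draw $f\sim\nu$. The unlabeled data and the learner's randomness are independent of $f$. Once they are fixed, $\hat h_{n_i}$ takes at most $2^{n_i}$ values. It therefore agrees with $f$ on $Z_i$ with probability at most $2^{n_i}/M_i\le1/2$.

Let $\varphi_i(f)$ be the probability, given $f$, that $\hat h_{n_i}$ errs somewhere on $Z_i$. We have $\int\varphi_i\,d\nu\ge1/2$, so the reverse Fatou lemma gives an $f$ with $\varphi_i(f)\ge1/4$ for infinitely many $i$. For this $f$ and these $i$,
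$$\mathbb E[\mathrm{er}(\hat h_{n_i})]\ge\frac{2^{-i}}{4|Z_i|}\ge\frac{2^{-i}}{8Q_i}\,2^{-n_i/d}>R(n_i).\qquad∎$$

The term $1/u(n)$ comes from the passive lower bound of Bousquet et al. (2021). We repeat their argument because we need it along a prescribed subsequence.

**Lemma 2.8.** *If $\mathbb H$ has an infinite Littlestone tree and $\liminf_n u(n)R(n)=0$, then $R$ is not attainable with pool size $u$.*

*Proof.* Choose a uniformly random infinite path, and put mass $2^{-i}$ on its $i$-th labeled point. This distribution is realizable. Generate the examples by drawing their levels independently of the path.

Given $n$, choose $i$ with $4u(n)\le2^i<8u(n)$. With probability at least $1/2$, all pool examples have level less than $i$. On this event the labeled pool and the $i$-th point depend only on the first $i-1$ edges of the path, so the learner mislabels that point with probability $1/2$. Overall it mislabels the point with probability at least $1/4$.

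Apply the reverse Fatou lemma along a subsequence on which $u(n)R(n)\to0$. For some path, the conditional probability of this mistake is at least $1/8$ infinitely often along the subsequence. The expected error is then at least $1/(64u(n))$, which eventually exceeds $R(n)$. ∎

## 3 Rates Exponential in the Pool Size

**Theorem 3.1.** *If $\mathbb H$ has no infinite Littlestone tree, then for every pool size $u$ some learner has $\mathbb E[\mathrm{er}(\hat h_n)]\le Ce^{-cu(n)}$ for every realizable $P$, with $C,c>0$ depending on $P$.*

*Proof.* By (1), $\mathbb H$ has no infinite star tree and $d(\mathbb H)=0$. Lemma 2.5 gives schemes of degree $0$. Run Label with $m=\lfloor u(n)/2\rfloor$ and the largest $T$ such that $B_T\le n$. Every $m_i$ equals $m$.

For large $n$, one of the first $T$ schemes is a fixed scheme that captures $P$. By Lemma 2.6, all $m$ test points are labeled correctly except with probability $Ce^{-cm}$. Give them to the exponential passive learner of Theorem 1.3(a). The expected error is at most $Ce^{-cm}+C'e^{-c'm}$. Enlarging the constant covers the remaining values of $n$. ∎

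## 4 Completing the Characterization

*Proof of Theorem 1.4.* By (1), the five cases are exclusive and exhaustive.

*Case 1.* The upper bound is Theorem 3.1. Among three distinct concepts, two agree at some point $x$ and differ at some point $x'$. Use the uniform marginal on $\{x,x'\}$. With probability $2^{-u(n)}$ the pool contains only $x$, and the two targets cannot be distinguished. Their expected errors therefore sum to at least $2^{-u(n)-1}$. One of them is at least $2^{-u(n)-2}$ infinitely often.

*Case 2.* If $d=0$, Theorem 1.5 with $u(n)=2^{n^2}$ and $g(n)=n$ would give error at most $n2^{-n^2}$ for large $n$, contradicting Theorem 1.3(c). So $d\ge1$. Put $\rho(n)=\max\{2^{-n/d},1/u(n)\}$. If $R/\rho\to\infty$, apply Theorem 1.5 with $g=R/\rho$. If $R/\rho\to0$, then $\liminf2^{n/d}R(n)=0$ or $\liminf u(n)R(n)=0$, so Theorem 2.7 or Lemma 2.8 applies.

*Case 3.* For attainability, apply Theorem 1.5 with $g(n)=\min\{n,u(n)R(n)\}$. Then $g(n)/u(n)\le R(n)$, and $n2^{-n/D}\le R(n)$ eventually for every finite $D$. If instead $R(n)\le2^{-cn}$ infinitely often for some $c>0$, apply Theorem 2.7 to an infinite $d'$-grid tree with $d'>1/c$. If $u(n)R(n)\to0$, apply Lemma 2.8.

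*Cases 4 and 5.* In case 4, passive learning from $n$ labels attains every $R$ with $nR(n)\to\infty$. If $nR(n)\to0$, apply Theorem 1.3(c) to the rate $\sqrt{R(n)/n}$. Case 5 is part of Theorem 1.3(c). ∎

## 5 Conclusion

When the optimal universal rate of active learning is exponential, the best distribution-free exponent is the reciprocal of the grid dimension. For finite $d$, this integer and the pool size determine the optimal learning curve up to an arbitrarily slowly growing factor. Our examples show that $d$ does not decide whether $O(2^{-n/d})$ itself is achievable, and we leave a characterization of that boundary open.

## A Omitted Details from Section 1

In an infinite tree, the points of a grid are distinct because some pattern separates any two positions. The same holds for a star with at least three points. Call a class a *chain* if it is totally ordered pointwise. A chain contains no $(2,1)$-grid. It also contains no $3$-star, since two positions with the same $z$-label give incomparable patterns.

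### A.1 Sign Changes

Suppose $\mathbb S_q$ had an infinite star tree. Maintain a node and a finite labeled set $S$ taken from the patterns above it. Descend until the star is so large that three of its points have the same $z$-label and lie in the same open gap of $S$. Follow the edge that flips the middle one, and add these three labeled points to $S$. The number of sign changes of $S$ increases. Repeating this $q+1$ times gives a contradiction.

To build an infinite $q$-grid tree, confine the $q$ changes to disjoint open intervals. At level $k$, put $k$ points in each interval, listed starting from the side labeled $1$. Every pattern confines each change to a smaller open interval, so the construction continues. On the other hand, $\mathbb S_q$ has $O(m^q)$ labelings on $m$ points, which excludes $(q+1,k)$-grids for large $k$. Hence $d(\mathbb S_q)=q$.

For the disjoint union, place each $\mathbb S_q$ on its own copy of $\mathbb R$ and extend its members by zero. The union has $d=\infty$. In a star tree, some edge at level 2 labels a point $1$. Below that edge we would have an infinite star tree for a single $\mathbb S_q$, which is impossible.

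### A.2 The Slowly Growing Factor

**Rational thresholds.** The functions $\mathbf 1[x\ge\theta]$ on $\mathbb Q$, with the discrete topology, form a chain. They have an infinite $1$-grid tree as above, so $d=1$. Take $u(n)=4^n$. The learner labels, by binary search, the longest prefix of the pool with fewer than $2^n$ distinct points. It places its threshold at the smallest positive example, or outputs $0$ if there is none.

The error of this rule is nonincreasing in the prefix length. At a fixed length $m$ its expectation is at most $1/(m+1)$, because a misclassified test point is the unique smallest positive among $m+1$ exchangeable examples.

The expected number of distinct points among $m$ draws is $\sum_x(1-(1-P_{\mathcal X}(x))^m)=o(m)$, by dominated convergence. By McDiarmid's inequality, for each fixed integer $A$ the chosen prefix has length at least $A2^n$ except with probability $e^{-\Omega(2^n)}$. Thus $\limsup2^n\mathbb E[\mathrm{er}(\hat h_n)]\le1/A$ for every $A$.

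**A threshold and an optional singleton.** On the disjoint union $[0,1]\sqcup\mathbb N$, with $\mathbb N=\{1,2,\dots\}$, let $h_{\theta,j}$ equal $\mathbf 1[x\ge\theta]$ on $[0,1]$ and $\mathbf 1[x=j]$ on $\mathbb N$. Here $\theta\in[0,1]$ and $j\ge0$. A $3$-star or a two-dimensional grid must use a point of $\mathbb N$. Some pattern labels that point $1$, and the remaining class is a chain. So there is no infinite star tree or $2$-grid tree. The thresholds give an infinite $1$-grid tree, so $d=1$.

Let the marginal be half of Lebesgue measure on $[0,1]$, with mass $2^{-j-1}$ at each $j\in\mathbb N$. Suppose a learner has expected error $O(2^{-n})$ for every target. Its runs on $h_{\theta,0}$ and $h_{\theta,j}$ coincide unless it queries $j$. Both errors tend to zero, so under $h_{\theta,0}$ it queries each fixed $j$ with probability tending to $1$.

Draw $\theta$ uniformly, use the target $h_{\theta,0}$, and fix $J$ and $A$. With probability $1-o(1)$, at most $n-J$ queries lie in $[0,1]$. For a fixed pool and fixed internal randomness, such runs have at most $2^{n-J}$ outputs. Each output has error at most $A2^{-n}$ only for $\theta$ in a set of diameter at most $4A2^{-n}$. Therefore
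$$\limsup_n\Pr[\mathrm{er}(\hat h_n)\le A2^{-n}]\le4A2^{-J}.$$
Since $J$ is arbitrary, this probability tends to zero for every $A$. But for some $A$, at least half of all $\theta$ have expected error at most $A2^{-n}/2$ for all $n$. By Markov's inequality the probability is then always at least $1/4$, a contradiction.

### A.3 Separation from the VCL Dimension

Let $\Sigma=\{0,1\}^p$. For $j\le p$, order $\Sigma$ so that the letters with $j$-th bit $0$ come first, and extend this lexicographically to an order $\le_j$ on words of equal length. The points are pairs $(j,a)$ with $a$ a nonempty word. For $\omega\in\Sigma^{\mathbb N}$ put
$$h_\omega(j,a)=\mathbf 1[a\le_j\omega_1\cdots\omega_{|a|}].$$
For each $j$ the restrictions form a chain, so there is no $(2p+1)$-star.

Let $\sigma_j$ be the $\le_j$-least letter with $j$-th bit $1$. Given a prefix $a$ of $\omega$, the labels of the points $(j,a\sigma_j)$ are the $p$ bits of the next letter. This gives an infinite tree of shattered $p$-tuples, and in particular an infinite Littlestone tree.

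Given $m$ points, let $W$ consist of their words, the longest common prefixes of pairs of these words, and the empty word. Then $|W|\le2m$. For a given $\omega$, let $a$ be its longest prefix in $W$, and let $\sigma$ be the next letter. The labels of points whose words do not extend $a\sigma$ are determined by $a\sigma$. The words of $W$ that extend $a\sigma$, if any, all extend a shortest one $a'$, which is not a prefix of $\omega$. Their labels are determined by the $p$ comparisons of $a'$ with $\omega$. So there are at most $2m\cdot4^p$ labelings. This excludes large two-dimensional grids, and $d=1$ by case 2 of Theorem 1.4.

## B Omitted Details from Section 2

### B.1 Proof of Lemma 2.1

For $b\in\{0,1\}$, a *$b$-matching* in $(F,Y)$ is a list of pairs $(f_i,y_i)\in F\times Y$ such that $f_i(y_j)=b$ exactly when $i=j$. Let $\mu_b(F,Y)$ be the largest size of a $b$-matching, and let $\mu=\mu_0+\mu_1$. A matching is a star, so $\mu(F,Y)\le2s-2$.

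We show by induction on $r$ that the lemma holds with additive term $\kappa_r$ whenever $\mu(F,Y)\le r$, where $\kappa_0=0$ and $\kappa_r=2+r\kappa_{r-1}$. This suffices because $\kappa_r=2\,r!\sum_{i=1}^r1/i!\le4\,r!$. If $r=0$, then $Y$ is empty and no query is needed. Let $r\ge1$.

*Searching a chain.* Put $A(y)=\{f\in F:f(y)=1\}$. Choose a chain
$$F=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_L\supsetneq A_{L+1}=\emptyset,$$
with $A_a=A(x_a)$ and $x_a\in Y$ for $1\le a\le L$, into which no further set $A(y)$ with $y\in Y$ can be inserted. Let $V_a=A_a\setminus A_{a+1}$ and $p_a=w(V_a)/w(F)$. Querying $x_a$ tells us whether the index of the target's cell is at least $a$.

Following Gilbert and Moore (1959), represent $V_a$ by the number $p_0+\dots+p_{a-1}+p_a/2$. Bisect $[0,1)$ until only the target's representative remains. Each bisection costs at most one query. Every other representative is more than $p_a/2$ away from that of $V_a$, so the search identifies $V_a$ within $\log(1/p_a)+2$ queries. The version space is then $V_a$.

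*Covering the remaining disagreement.* Suppose the members of $V_a$ disagree at $y\in Y$. We cannot have $A_{a+1}\subseteq A(y)\subseteq A_a$, since both inclusions would be strict and $A(y)$ could be inserted. So $y$ belongs to
$$Y^+=\{y\in Y:A(y)\not\subseteq A_a\}\qquad\text{or}\qquad Y^-=\{y\in Y:A_{a+1}\not\subseteq A(y)\}.$$

If $Y^+$ is nonempty, then $a\ge1$, and $Y^+$ is covered by the sets $f^{-1}(1)$ with $f(x_a)=0$. Take a minimal subcover. Each member covers a point that no other member covers, which gives a $1$-matching. So the subcover has at most $\mu_1(F,Y)$ members. For one of them, let $Y'=Y^+\cap f^{-1}(1)$. Every $0$-matching in $(V_a,Y')$ extends by $(f,x_a)$, because $f(x_a)=0$, $f$ equals $1$ on $Y'$, and all of $V_a$ equals $1$ at $x_a$. Hence $\mu(V_a,Y')\le r-1$.

Symmetrically, if $Y^-$ is nonempty, then $a<L$, and $Y^-$ is covered by at most $\mu_0(F,Y)$ sets $Y'=Y^-\cap f^{-1}(0)$ with $f(x_{a+1})=1$. Every $1$-matching in $(V_a,Y')$ extends by $(f,x_{a+1})$, so again $\mu(V_a,Y')\le r-1$.

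Apply the induction hypothesis to these at most $r$ sets in turn, each time with the current version space. Shrinking the version space cannot increase $\mu$. The final version space $V$ agrees on all of $Y$. The logarithms telescope, and the total cost is at most $\log(w(F)/w(V))+2+r\kappa_{r-1}$. ∎

### B.2 Proof of Lemma 2.2

**Theorem B.1** (Atminas, 2017, Theorem 2.1). *For every $s$ there is $q$ with the following property. If neither a finite bipartite graph nor its bipartite complement has an induced matching of size $s$, then each side can be partitioned into $q$ possibly empty parts so that no pair of parts induces a graph with an induced matching of size two.*

Fix $q$ and $k$. For $I\subseteq[q]$, call $S\subseteq\mathbb Z^q$ *$I$-full* if there are integer *cuts* $\tau_{j,1}<\dots<\tau_{j,k}$, for $j\in I$, such that for every $v\in\{0,\dots,k\}^I$ some $p\in S$ satisfies
$$p_j\ge\tau_{j,a}\iff a\le v_j\qquad(j\in I,\ a\in[k]).$$
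Let $E_d(m)$ be the largest size of a subset of $\{0,\dots,m-1\}^q$ that is $I$-full for no $I$ of size $d+1$.

**Lemma B.2.** *$E_d(m)\le C_dm^d$, where $C_d$ depends only on $d$, $q$ and $k$.*

*Proof.* If coordinate $j$ takes $k+1$ values on a set, that set is $\{j\}$-full. So $E_0(m)\le k^q$.

Let $d\ge1$, and fix an integer $\lambda\ge\max\{2,2C_{d-1}\}$. By induction, $E_{d-1}(\lambda)\le\lambda^d/2$. Let $S\subseteq\{0,\dots,\lambda m-1\}^q$ be $I$-full for no $I$ of size $d+1$. Divide the cube into blocks $\lambda b+\{0,\dots,\lambda-1\}^q$. At most $E_d(m)$ blocks meet $S$, because cuts for the set of their indices $b$, multiplied by $\lambda$, are cuts for $S$.

The *shape* of block $b$ is $U=(S-\lambda b)\cap\{0,\dots,\lambda-1\}^q$. Call the block *heavy* if $|U|>\lambda^d/2$. Each heavy shape $U$ is $I$-full for some $I$ of size $d$; fix one such set $I(U)$. The *type* of a heavy block is the pair $(U,b|_{I(U)})$. There are at most $2^{\lambda^q}m^d$ types.

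At most $k^q$ blocks have any given type. Otherwise their indices take $k+1$ values $\beta_0<\dots<\beta_k$ in some coordinate $j$, and necessarily $j\notin I(U)$. These blocks have the same shape and the same position in the coordinates $I(U)$, so one system of cuts makes each of them $I(U)$-full. Adding the cuts $\lambda\beta_1,\dots,\lambda\beta_k$ in coordinate $j$ makes $S$ full for $I(U)\cup\{j\}$, a contradiction.

Counting light and heavy blocks separately gives
$$E_d(\lambda m)\le\tfrac12\lambda^dE_d(m)+\Lambda m^d,\qquad \Lambda=\lambda^qk^q2^{\lambda^q}.$$
Since $E_d(1)=1$, induction on $i$ gives $E_d(\lambda^i)\le2\Lambda\lambda^{id}$. Since $E_d$ is nondecreasing, $E_d(m)\le2\Lambda\lambda^dm^d$ for all $m$. ∎

*Proof of Lemma 2.2.* Join $f\in F$ to $x\in[m]$ when $f(x)=1$. An induced matching of size $s$ in this graph or its bipartite complement would be an $s$-star. Theorem B.1 therefore gives partitions $F=F_1\cup\dots\cup F_q$ and $[m]=X_1\cup\dots\cup X_q$ such that, for all $i$ and $j$, the sets $f^{-1}(1)\cap X_j$ with $f\in F_i$ are nested.

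Fix $i$, and order each $X_j$ so that these sets are initial segments. The map
$$f\mapsto\big(|f^{-1}(1)\cap X_j|\big)_{j\le q}$$
embeds $F_i$ in $\{0,\dots,m\}^q$. Suppose its image were $I$-full with $|I|=d+1$. Each cut has image points on both sides, so $1\le\tau_{j,a}\le|X_j|$. The $\tau_{j,a}$-th points of the sets $X_j$ would then form a $(d+1,k)$-grid contained in $F$, which is excluded. Hence $|F|\le qE_d(m+1)\le q\,C_d\,2^dm^d$. ∎
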